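# Matching Then Regressing Is Minimax for Lipschitz Treatment Effect Models on Every Dataset, up to a Factor $O(4^{\log^* n})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Average Treatment Effect (CATE) estimation is hard when treated and control samples occupy different regions. Lacombe and Sebag bound the error (PEHE) of Lipschitz outcome models through two terms: the latent distance from each sample to a twin in the other arm, and a factual error weighted by the use made of each twin. This paper proves a converse for that decomposition. The latent metrics are given, the outcomes are Lipschitz in them, and the noise is Gaussian with known variance. The dataset is arbitrary. Once twins are chosen by optimal transport and split into cohorts, the twin distances and the ordinary regression risks of the cohorts determine the minimax PEHE within a factor $O(4^{\log^*\min(n,d)})$. Here $n$ is the sample size, $d$ the doubling dimension and $\log^*$ the iterated logarithm. For general latent metrics, this factor is sharp.

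## 1 Introduction

In an observational study, each individual reveals one potential outcome, and the other must be inferred from individuals in the opposite arm. A long-standing practice is to match first and then run a regression on the matched sample (Rubin, 1973; Ho et al., 2007).

The ALRITE method of Lacombe and Sebag (2025) carries this idea into latent spaces, one for each direction of imputation. Each sample has a *mirror twin*, its nearest neighbor in the other arm. The *counterfactual importance weight* of a sample counts how often it serves as a twin. For Lipschitz outcomes, the PEHE is bounded through the twin distances and the weighted factual error.

An upper bound does not tell whether these quantities measure the difficulty of the problem. Some estimator might do much better by combining many distant samples, particularly in high dimension. Lacombe and Sebag also ask how counterfactual variance can be evaluated without a prior, and suggest using several twins per sample.

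This paper addresses these points for Lipschitz outcomes, given latent metrics and Gaussian noise. It defines a *matching cost*, the sum of a transport term and of regression risks that involve no distribution shift. There are two results.

- On every dataset, the matching cost equals the minimax PEHE within a factor $O(4^{\log^*\min(n,d)})$. Matching followed by regression is therefore minimax within this factor.
- On some datasets the two quantities do differ by a factor of order $4^{\log^* n}$.

Section 2 reviews related work. Section 3 defines the matching cost and states the results. Section 4 shows that its ingredients are needed. Both theorems are proved in Appendix A.

**Notations.** The dataset is $(x_i,t_i,y_i)_{i\le n}$, and $\mathcal D_t\neq\emptyset$ is the set of samples with treatment $t\in\{0,1\}$. The finite set $\mathcal Z$ consists of the samples and, possibly, test points. Samples with equal covariates remain distinct elements. The number $\log^* u$ counts the applications of $\log_2$ needed to bring $u$ to at most 1; it is at most 5 for $u\le2^{65536}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

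**Assumptions.** Covariates and treatments are treated as fixed. Positivity is not assumed.

- GAUSSIAN OUTCOMES: $y_i=\mu^{t_i}(x_i)+\sigma\xi_i$, with independent standard Gaussian $\xi_i$ and known $\sigma>0$.
- LATENT REGULARITY: $\mu^t$ is 1-Lipschitz for a known pseudo-metric $\rho_t$ on $\mathcal Z$.

Under conditional exchangeability and SUTVA, $\tau=\mu^1-\mu^0$ is the CATE. An $L$-Lipschitz head on an embedding $\phi$ corresponds to $\rho(x,x')=L\|\phi(x)-\phi(x')\|$. Requiring regularity in two embeddings at once, as ALRITE does, corresponds to the shortest-path metric generated by the smaller of the two distances.

Let $d\ge1$ bound both doubling dimensions: every subset of $\mathcal Z$ is a union of $2^d$ sets of at most half its diameter. In a normed space of dimension $k$, one can take $d=O(k)$.

**Quantity of interest and performance metrics.** For a known probability $Q$ on $\mathcal Z$, the minimax PEHE is
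$$R=\inf_{\hat\tau}\ \sup_{\mu^0,\mu^1}\ \mathbb E\sum_{x\in\mathcal Z}Q(x)\big(\hat\tau(x)-\tau(x)\big)^2 .$$
The uniform law on the samples gives the within-sample PEHE. A law on test points gives the out-of-sample PEHE, conditionally on the covariates and treatments.

## 2 State of the art

### 2.1 Representation and transport bounds

Johansson et al. (2016) and Shalit et al. (2017) bound counterfactual error by factual error plus a measure of imbalance. Lacombe and Sebag (2025) use twin distances for this purpose. Optimal transport is used for domain adaptation by Courty et al. (2017), and for causal estimation by Gunsilius and Xu (2021) and Xu et al. (2026).

### 2.2 Optimal weighting

For a single linear functional of a convex class, affine estimators are minimax within a constant (Donoho, 1994). Armstrong and Kolesár (2021) and Kallus (2020) develop optimal weights for average effects and relate them to matching. Applied point by point, this theory overstates the PEHE, since one function need not be least favorable at all points together.

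For vector targets, Juditsky and Nemirovski (2018) give a semidefinite program that evaluates the minimax risk within logarithmic factors. Their constraint sets include bounded Lipschitz classes on finite spaces.

### 2.3 Regression with and without shift

Rates under covariate shift have been obtained from masses of balls or from density conditions (Kpotufe and Martinet, 2021; Pathak et al., 2022; Schmidt-Hieber and Zamolodtchikov, 2024; Zamolodtchikov, 2026). The lower bounds concern families of designs or a fixed dimension. Without shift, local entropy determines the minimax risk of any convex class within universal constants (Neykov, 2023).

### 2.4 Discussion

To our knowledge, earlier evaluations of $R$ that hold for all datasets and metrics lose at least a logarithmic factor. Theorem 1 lowers the loss to $4^{\log^* n}$. It also identifies a structure: within that factor, Lipschitz regression under any shift reduces to transport and regression without shift.

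## 3 Matching Then Regressing

### 3.1 Intuition

A close twin has little bias, but a twin shared by many samples carries too little information for all of them. Twins should thus be chosen jointly. Moreover, subpopulations with many available twins should be analyzed separately from those with few.

The converse rests on the stability of Lipschitz functions under minimum and maximum. If a subpopulation can reach only a few observations, a hard regression problem can be cut off around it, so that distant observations reveal nothing. These local problems must then be placed far enough apart to coexist in one function. That last step produces the iterated logarithm.

### 3.2 Overview

Fix an arm $t$.

#### 3.2.1 Cohorts

A **cohort** is a nonzero vector $p\in[0,1]^{\mathcal D_t}$. Its size is $|p|=\sum_jp_j$ and its distribution is $\bar p=p/|p|$. Suppose $\mu^t(j)$ is observed with noise variance $\sigma^2/p_j$, and not at all if $p_j=0$. The **factual risk** of the cohort is
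$$e_t(p)=\inf_{\hat f}\ \sup_{\mu^t}\ \mathbb E\sum_j\bar p_j\big(\hat f(j)-\mu^t(j)\big)^2 .$$
This problem has no shift: each sample has the same share of the information as of the loss. For $p\in\{0,1\}^{\mathcal D_t}$ it is in-sample regression on a subsample.

Neykov's theorem evaluates it:
$$e_t(p)\asymp\sup\{\varepsilon^2:\ |p|\,\varepsilon^2\le\sigma^2\log N_p(\varepsilon)\}.$$
Here $N_p(\varepsilon)$ is the largest number of 1-Lipschitz functions that are pairwise $\varepsilon/C_0$ apart in $L^2(\bar p)$ and lie within $\varepsilon$ of one such function, with $C_0$ a large universal constant. The proofs below do not use this formula.

#### 3.2.2 Plans and matching cost

A **plan** has two parts.

1. A soft twin assignment $\gamma_{xj}\ge0$, for $x\in\mathcal Z$ and $j\in\mathcal D_t$, with $\sum_j\gamma_{xj}=Q(x)$. Its importance weights are $w_j=\sum_x\gamma_{xj}$.
2. A finite decomposition of these weights into cohorts, $w=\sum_\alpha\lambda_\alpha\bar p_\alpha$ with $\lambda_\alpha\ge0$.

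The **matching cost** of the arm is
$$M_t=\inf_{\text{plans}}\Big\{\sum_{x,j}\gamma_{xj}\,\rho_t(x,j)^2+\sum_\alpha\lambda_\alpha\,e_t(p_\alpha)\Big\}.$$
It does not depend on the observed outcomes.

### 3.3 Algorithm

For each arm $t$:

1. Choose a plan of cost at most $2M_t$.
2. On each cohort, run a regression $\hat f_\alpha$ with worst-case risk at most $2e_t(p_\alpha)$. Its input is obtained by adding independent noise to the $y_j$.
3. For $Q(x)>0$, set
$$\hat\mu^t(x)=\sum_{j:\,w_j>0}\frac{\gamma_{xj}}{Q(x)}\sum_\alpha\frac{\lambda_\alpha\bar p_{\alpha,j}}{w_j}\,\hat f_\alpha(j).$$

Return $\hat\tau=\hat\mu^1-\hat\mu^0$.

### 3.4 Formal guarantees

The first result holds for every configuration of the two arms.

**Theorem 1.** *Under the assumptions of Section 1, for every dataset, every $Q$, all $\rho_0,\rho_1$ and every $\sigma>0$,*
$$\tfrac14R\ \le\ M_0+M_1\ \le\ C\,4^{\log^*\min(n,d)}\,R .$$
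*The algorithm of Section 3.3 has worst-case expected PEHE at most $16(M_0+M_1)$.*

The second result shows that the factor cannot be lowered.

**Theorem 2.** *For infinitely many $n$ there are a dataset of size $n$, a noise level, and a sup-norm latent distance $\rho_0=\rho_1$ for which the within-sample quantities satisfy*
$$M_0\ \ge\ c\,4^{\log^* n}\,R .$$

### 3.5 Discussion

By the minimax theorem, $R$ is the supremum, over priors on Lipschitz outcomes, of the average posterior variance of $\tau$. The matching cost is thus a prior-free evaluation of counterfactual variance in this model. It uses a separate plan for each arm, in line with the asymmetry advocated by Lacombe and Sebag.

The scope has limits. The results do not cover learning the latent metrics, or extra smoothness of $\tau$ as in Gao and Han (2020). No efficient implementation is claimed, and the universal constant from the proof is very large. Theorem 2 concerns the cost formula: a particular matching estimator may perform better than its cost indicates.

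## 4 Validation on extreme datasets

Three examples compare the matching cost $M$ of one arm, with $n$ observed samples, to simpler baselines.

**Nearest twins.** Let $\sigma=1$ and $Q=\delta_0$ on the real line, with samples at $jn^{-3/2}$, $j\le n$. The nearest-twin assignment puts all weight on one sample and costs at least 1. Using all samples as one cohort gives $M\le3/n$.

**A single cohort.** Let $\sigma=1$. Take $q+1$ sites at mutual distance $4q$, with $q$ samples each. Give $Q$-mass $1/2$ to the first site and $1/(2q)$ to each other site. One cohort per site gives $M\le1/q$.

A one-cohort plan of cost at most 1 moves mass at most $1/(16q^2)$ between sites. It keeps weight at least $1/4$ on the first site, so $|p|\le4q$, and weight at least $1/(4q)$ on every site. Independent two-point priors give a factual risk of at least $c/q$ per site, hence $c$ in total. The loss is of order $\sqrt n$.

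**Point-by-point analysis.** Put one sample on each vertex of a 3-regular expander, with the graph distance, uniform $Q$ and $\sigma^2=n$. By the spectral gap, 1-Lipschitz functions have bounded variance, so the global mean gives $M\le C$. Yet a cone of height $\frac14\log_2n$ around a vertex touches $O(n^{1/4})$ samples and cannot be distinguished from zero. The minimax error at each single vertex is therefore at least $c\log^2n$.

## 5 Conclusion

For Lipschitz outcomes in given latent metrics with Gaussian noise, twin distances and weighted factual risks determine the minimax PEHE on every dataset. The worst-case precision of this description is exactly of order $4^{\log^* n}$. Two questions remain open: whether a constant suffices in Euclidean latent spaces, and whether a good plan can be found efficiently.

## A Appendix: Proofs

### A.1 Conventions and quoted tools

Lemmas 1–4 concern one arm. We drop the index $t$, write $f$ for the outcome, and rescale so that $\sigma=1$. Besides linear programming duality and basic properties of mutual information, we use the following facts.

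- **Minimax theorem** (Johnstone, 2019, Theorem 4.12). In a finite-dimensional Gaussian model with squared loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors.
- **Weighted Hall theorem.** A finite measure $\nu$ can be transported along allowed pairs, with load at most $\theta$ per destination, if every set $S$ has at least $\nu(S)/\theta$ allowed destinations.
- **Padded partitions** (Gupta et al., 2003). In doubling dimension $d$, for each $s>0$ there is a random partition into clusters of diameter at most $Cds$, such that each closed ball of radius $s$ lies in one cluster with probability at least $1/2$.
- **Testing bound.** Suppose $K\ge2$ hypotheses have pairwise Kullback–Leibler (KL) divergences at most $\frac12\log K$ and targets at least $\Delta$ apart. Then some prior on them has Bayes squared risk at least $\Delta^2/28$. This follows from Fano's inequality for $K\ge8$, and from Pinsker's inequality on two hypotheses otherwise.

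We also use a **gluing rule**. Take independent random nonnegative 1-Lipschitz functions supported in fixed disjoint sets. Their sum equals their maximum, so it is 1-Lipschitz. The observations in different sets are independent, so the Bayes risks add.

### A.2 A dual description of the matching cost

**Lemma 1.** *There is a 1-Lipschitz $g\ge0$ such that $\sum_xQ(x)g(x)^2\ge M$ and $e(p)\ge\min_{j\in\operatorname{supp}p}g(j)^2$ for every cohort $p$.*

*Proof.* Restrict plans to a finite family of cohorts containing the unit vectors. This gives a feasible linear program with value at least $M$. Duality provides $\psi$ and $b$ with
$$\sum_xQ(x)\psi(x)\ge M,\qquad\psi(x)\le\rho(x,j)^2+b_j,\qquad\sum_j\bar p_jb_j\le e(p)$$
for all $x,j$ and all $p$ in the family. The unit vectors give $b_j\le1$.

Set $g(x)=\min_j\{\rho(x,j)+\sqrt{(b_j)_+}\}$. This function is 1-Lipschitz, at most $1+\operatorname{diam}\mathcal Z$, and satisfies $g^2\ge\psi$. Where $g(j)>0$ we have $b_j\ge g(j)^2$. So the claim holds for the finite family.

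Each requirement is a closed condition on $g$ within a fixed compact set. The finite intersection property concludes. ∎

### A.3 From factual risk to a bounded packing

A large factual risk may be caused by tall spikes on few samples. The next lemma converts such spikes into a large family of bounded functions.

**Lemma 2.** *There are universal $\eta,c_2\in(0,1)$ with the following property. Let $s>0$, and let $p$ be a cohort with $e(p\mathbf 1_S)\ge s^2$ for every nonempty $S\subset\operatorname{supp}p$. Then there is a set $\mathcal G$ of $(32/s)$-Lipschitz functions $\mathcal Z\to[-1,1]$, pairwise more than $\eta$ apart in $L^2(\bar p)$, with*
$$\log|\mathcal G|\ge c_2s^2|p| .$$

The proof uses the standard device of two posterior replicas and a change of measure as in Russo and Zou (2016). The superposition in Step 3 is modeled on the max-stable construction of de Haan (1984).

*Proof.* Write $\langle u,v\rangle=\sum_jp_ju(j)v(j)$, with norm $\|\cdot\|$, and $p(S)=\sum_{j\in S}p_j$.

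*Step 1: replicas.* For each $S$, choose a finite prior with Bayes risk at least $s^2/2$ for the cohort $p\mathbf 1_S$. Let $F,F'$ be conditionally independent posterior draws given the data $y$, and set $z_S=2(F-F')/s$. This random function is symmetric, $(4/s)$-Lipschitz and takes finitely many values. It satisfies
$$\mathbb E\sum_{j\in S}p_jz_S(j)^2\ge4p(S),\qquad\mathbb E\,e^{\frac s4\langle z_S,W\rangle}\le e^{\|W\|^2/2}\tag{1}$$
for every fixed $W$ supported in $S$.

The first bound holds because $F-F'$ has twice the posterior variance. For the second, on $S$ the function $\frac s4z_S$ is the average of $F-y$ and $y-F'$. Each is a centered Gaussian vector with independent coordinates of variance $1/p_j$, and the exponential is convex.

*Step 2: equalizing second moments.* Run a clock, starting with the active set $S=\operatorname{supp}p$. Each active $j$ gains credit at rate $\mathbb Ez_S(j)^2$ and leaves $S$ when its credit reaches 1. Stop as soon as $p(S)\le|p|/2$.

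The $p$-weighted total credit grows at rate at least $2|p|$ and never exceeds $|p|$. So the clock stops by time $1/2$. Let $B$ be the set of samples that have left, at times $\omega_j\le1/2$. Then $\bar p(B)\ge1/2$.

Draw $\omega$ uniformly in $[0,1]$. Draw $z$ from the law of $z_S$ for the set $S$ active at time $\omega$, with $z=0$ after the stop. For $j\in B$, set $\tilde z(j)=z(j)\mathbf 1\{\omega<\omega_j\}$. This variable is symmetric, has second moment 1, and vanishes with probability at least $1/2$.

*Step 3: a bounded random function.* Choose $K$ with $2^K\ge4\max|z|$. For each level $k=0,\dots,K$, take $4^k$ independent copies of $(\omega,z)$. Let $\chi$ be the odd function equal to 0 on $[0,\frac14]$, to 1 on $[\frac12,\infty)$, and affine in between. A copy at level $k$ casts the vote $v(x)=\chi(2^{-k}z(x))$.

Start from the zero function and process all copies in order of decreasing $\omega$. Each copy clips the current value at $x$ to the interval $[2v(x)-1,2v(x)+1]$. A vote 0 changes nothing, and a vote $\pm1$ sets the value to $\pm1$.

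The result $G$ takes values in $[-1,1]$. It is $(32/s)$-Lipschitz, being built from such functions by minima and maxima. It is odd in the family of votes and nondecreasing in each. In particular, $\mathbb EG=0$.

Let $\beta_k(j)$ be the conditional mean of $G(j)$ given that the first copy at level $k$ equals $(\omega,z)$. With $c_1=e^{-43}$, for $j\in B$,
$$z(j)\le2^{k-2}\ \Longrightarrow\ \beta_k(j)\le0,\qquad\tilde z(j)\ge2^{k-1}\ \Longrightarrow\ \beta_k(j)\ge c_1.\tag{2}$$
The first implication follows from monotonicity, since a zero vote gives mean zero by symmetry.

For the second, let $\Gamma:[-1,1]\to[-1,1]$ be the composition of the clippings applied at $j$ after this copy. It is nondecreasing, so by symmetry
$$\beta_k(j)=\mathbb E\Gamma(1)=\tfrac12\mathbb E[\Gamma(1)-\Gamma(-1)]\ge\mathbb P(\Gamma=\mathrm{id}).$$
The copies in $\Gamma$ have times below $\omega<\omega_j$. Hence $\Gamma=\mathrm{id}$ if every other copy, at its level $i$, has $|\tilde z(j)|\le2^{i-2}$. The probabilities $\pi_i=\mathbb P(|\tilde z(j)|>2^{i-2})$ satisfy $\pi_i\le\frac12$ and $\sum_i4^i\pi_i\le\frac{64}3$. Thus $\prod_i(1-\pi_i)^{4^i}\ge e^{-128/3}\ge c_1$, which proves (2).

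*Step 4: recovering one copy from a cover.* Let $\mathcal G$ be a maximal $\eta$-separated set as in the statement, with $\eta$ fixed below. Let $\hat G$ be a nearest element to $G$, chosen by a fixed rule. The errors $\varepsilon_j^2=\mathbb E(\hat G(j)-G(j))^2$ satisfy $\sum_j\bar p_j\varepsilon_j^2\le\eta^2$. So $B'=\{j\in B:\varepsilon_j\le2\eta\}$ has $\bar p(B')\ge1/4$.

Define $\hat\beta_k$ like $\beta_k$, with $\hat G-\mathbb E\hat G$ in place of $G$. Let $I_k$ be the mutual information between $\hat G$ and one copy at level $k$. The copies are independent, and exchangeable within each level. Bessel's inequality and superadditivity of information give
$$\sum_k4^k\,\mathbb E\big(\hat\beta_k(j)-\beta_k(j)\big)^2\le\varepsilon_j^2,\qquad\sum_k4^kI_k\le\log|\mathcal G|.\tag{3}$$

Now draw a single $(\omega,z)$. For each $k$, draw $m(k+1)$ samples from the conditional law of $\hat G$ given that the first copy at level $k$ equals $(\omega,z)$. All draws are conditionally independent. By subadditivity and (3), their collection $\mathcal U$ satisfies
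$$I\big((\omega,z);\mathcal U\big)\le\sum_km(k+1)I_k\le m\log|\mathcal G|.\tag{4}$$

Let $b_k$ be the mean of the level-$k$ samples minus $\mathbb E\hat G$. Call $k$ *bad at $j$* if $|b_k(j)-\beta_k(j)|\ge c_1/2$. Let $D(j)$ be the largest $2^k$ with $k$ bad at $j$, or 0 if there is none. By (3) and the Chebyshev and Hoeffding inequalities,
$$\mathbb ED(j)^2\le16c_1^{-2}\varepsilon_j^2+2\sum_{k\ge0}4^ke^{-m(k+1)c_1^2/32}.$$
Fix universal $m$ large and $\eta$ small so that this is at most $1/64$ on $B'$.

For $j\in B'$ with $\omega<\omega_j$, let $W(j)$ be the largest $2^k$ with $b_k(j)>c_1/2$. Set $W(j)=0$ in all other cases. On $B'$, (2) yields
$$\tilde z\,\mathbf 1\{\tilde z\ge\tfrac12\}-D\ \le\ W\ \le\ 4\tilde z_++D .$$
For the left inequality, consider the level $k$ with $2^{k-1}\le\tilde z<2^k$: either it is bad, or $W\ge2^k$. For the right one, a level with $b_k>c_1/2$ that is not bad has $2^k<4z$.

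For $j\in B'$ it follows that $\mathbb E[z(j)W(j)]\ge\frac12-\frac14-\frac18=\frac18$ and $\mathbb EW(j)^2\le10$. Therefore
$$\mathbb E\langle z,W\rangle\ge|p|/32,\qquad\mathbb E\|W\|^2\le10|p| .$$

*Step 5: conclusion.* The vector $W$ depends only on $(\omega,\mathcal U)$ and is supported in the set active at time $\omega$. Apply the Donsker–Varadhan inequality conditionally on $\omega$, using (1) and (4). For every $\lambda>0$,
$$m\log|\mathcal G|\ \ge\ \tfrac{\lambda s}4\,\mathbb E\langle z,W\rangle-\tfrac{\lambda^2}2\,\mathbb E\|W\|^2\ \ge\ |p|\Big(\frac{\lambda s}{128}-5\lambda^2\Big).$$
Take $\lambda=s/1280$. ∎

### A.4 Stable labels

The next proof adapts the recursion on dyadic scales used for private interior points (Beimel et al., 2013; Bun et al., 2015) and reproducible medians (Impagliazzo et al., 2022).

**Lemma 3.** *Let each point $x$ of a finite probability space carry numbers*
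$$0=u_{-1}(x)\le u_0(x)\le\dots\le u_{L-1}(x)=1 .$$
*With $\delta=c\,2^{-\log^*L}$, one can keep a set of mass at least $1/4$ and label its points so that:*

1. *the label $\ell$ of $x$ is valid, meaning $u_\ell(x)>0$ and $u_{\ell-1}(x)<1$;*
2. *kept points with $\|u(x)-u(x')\|_\infty\le\delta$ have the same label.*

*Proof.* Every point has a valid label. If $L\le3$, one label is valid on mass at least $1/3$, and we keep those points.

For $L>3$, set $\epsilon=\sqrt\delta$. We reduce the problem to the parameters
$$L'=\lceil\log_2L\rceil+1,\qquad\delta'=2\delta/(1-4\epsilon),$$
at the price of mass $6\epsilon$.

Pad $u$ with ones up to length $2^{L'-1}$. For $0\le k<L'$, let $v_k$ be the maximum of $\min(1-u_{a-1},u_b)$ over dyadic intervals $[a,b]$ with $2^k$ elements. Then $v_k$ is nondecreasing in $k$, equals 1 at $k=L'-1$, and is 1-Lipschitz in $u$. Let $u'_k$ be $(v_k-\frac12-\epsilon)/(\frac12-2\epsilon)$ clipped to $[0,1]$. Points that are $\delta$-close for $u$ are $\delta'$-close for $u'$.

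Suppose the problem is solved for $u'$, and $x$ is kept with label $k$. Then $v_k>\frac12+\epsilon$. The maximizing interval $[a,b]$ is the only dyadic interval of its length with $u_{a-1}<\frac12<u_b$. Since $\delta\le\epsilon$, kept points that are $\delta$-close to $x$ have the same $k$ and the same interval.

Define the *depth* of $\ell$ as $\min(u_\ell,1-u_{\ell-1})$. If $k=0$, the single candidate $a$ has depth above $\frac12$. If $k\ge1$, let $h$ be the last element of the left half of $[a,b]$. Validity gives $v_{k-1}<1-\epsilon$, and one of the candidates $a,h,b$ has depth above $\epsilon$:

- If $u_h\ge\frac12$, the left half gives $u_{a-1}>\epsilon$ or $u_h<1-\epsilon$. Then $a$ or $h$ works.
- If $u_h<\frac12$, the right half gives $u_h>\epsilon$ or $u_b<1-\epsilon$. Then $h$ or $b$ works.

Draw one threshold uniformly in $(0,\epsilon)$, and label $x$ by its first candidate with depth above the threshold. Discard $x$ if some candidate has depth within $\delta$ of the threshold. Depths are 1-Lipschitz in $u$, so both required properties hold. The expected discarded mass is at most $6\delta/\epsilon=6\epsilon$, and we fix a threshold achieving this.

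After $T\le\log^*L+O(1)$ reductions, at most three labels remain. Start from $\delta_0=10^{-6}2^{-T}$. By induction, $\delta_i\le2^{i+1}\delta_0$: these bounds give $\sum_{i<T}\sqrt{\delta_i}<0.004$, hence $\prod_i(1-4\sqrt{\delta_i})^{-1}\le2$. The total loss is below $0.024$, which leaves mass at least $1/4$. ∎

### A.5 A hard prior at one scale

**Lemma 4.** *Let $A\subset\mathcal Z$ and $s>0$. Let $J$ be the set of observed samples within distance $s$ of $A$. Assume $e(p)\ge s^2$ for every cohort supported in $J$. Then some prior on nonnegative 1-Lipschitz functions, vanishing at distance $s$ or more from $A$, has $Q$-weighted Bayes risk on $A$ at least*
$$c\,4^{-\log^*(s^2|J|)}\,s^2\,Q(A).$$

*Proof.* Assume $Q(A)>0$. Let $\nu$ be $Q$ conditioned on $A$, and set $r=\eta s/128$.

*Step 1: prices for twins.* For $\theta>0$, let
$$V(\theta)=\max\Big\{\int h\,d\nu-\theta\sum_{j\in J}h(j)\ :\ h\text{ is 1-Lipschitz},\ 0\le h\le r\Big\}.$$
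Set $\theta_\ell=2^{-\ell}s^2$, and let $h_\ell$ be a maximizer at $\theta_\ell$. We have $0\le V\le r$ and $V(\theta_{\ell+1})-V(\theta_\ell)\ge\frac12\theta_\ell\sum_jh_\ell(j)$. Summing gives
$$\sum_{\ell\ge0}\theta_\ell\sum_{j\in J}h_\ell(j)\le2r.\tag{5}$$

Let $S\subset\{h_\ell<r\}$ be nonempty. For small $\epsilon>0$, the function
$$\max\Big\{h_\ell,\ \max_{x\in S}\big(h_\ell(x)+\epsilon-\rho(x,\cdot)\big)\Big\}$$
is feasible. It exceeds $h_\ell$ by exactly $\epsilon$ on $S$ and by at most $\epsilon$ elsewhere. It equals $h_\ell$ beyond distance $r$ from $S$. Optimality gives $\nu(S)\le\theta_\ell\,\#\{j\in J:\rho(j,S)\le r\}$.

By Hall's theorem, the restriction of $\nu$ to any subset of $\{h_\ell<r\}$ can be transported into $J$ over distances at most $r$, with loads at most $\theta_\ell$.

*Step 2: separated strata.* Let $N\ge0$ be the least integer with $\theta_N|J|\le1$. Set $H_\ell=\max_{i\le\ell}h_i$ for $\ell<N$, and $H_N\equiv r$. Let $n_\ell=\#\{j\in J:H_\ell(j)\ge r/4\}$. By (5),
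$$\sum_{\ell=0}^N\theta_\ell n_\ell\le1+\frac4r\sum_i2\theta_i\sum_jh_i(j)\le17.\tag{6}$$

Apply Lemma 3 on $(A,\nu)$ to $u_\ell=(2H_\ell/r-1)_+$. It gives $\delta\in(0,1)$ with $\delta\ge c\,2^{-\log^*(s^2|J|)}$, and sets $A_0,\dots,A_N\subset A$ such that:

- their total mass is at least $1/4$;
- different sets are more than $\delta r/2$ apart;
- on $A_\ell$ we have $H_\ell>r/2$, and also $h_{\ell-1}<r$ if $\ell\ge1$.

Discard every $\ell$ with $\nu(A_\ell)\le\theta_\ell n_\ell/136$. By (6), mass at least $1/8$ remains.

*Step 3: a packing on each stratum.* For a remaining $\ell\ge1$, transport $\nu|_{A_\ell}$ as in Step 1 and divide the loads by $\theta_{\ell-1}$. This gives a cohort $p$ supported in $J$ with
$$|p|=\nu(A_\ell)/(2\theta_\ell)\ge n_\ell/272 .$$
Lemma 2 provides a set $\mathcal G_\ell$ with
$$|\mathcal G_\ell|\ge2,\qquad\log|\mathcal G_\ell|\ge c\,s^2n_\ell.\tag{7}$$
The difference of two members changes by at most $64r/s=\eta/2$ along the transport. So the members are at least $\eta/2$ apart in $L^2(\nu(\cdot\mid A_\ell))$.

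For $\ell=0$, take the two constants $\pm1$. They satisfy (7), because $s^2n_0\le17$ by (6).

*Step 4: cutting off.* Let $a=c'\delta r$, with $c'\le1/4$ a small universal constant. For $G\in\mathcal G_\ell$, set
$$f_G=\min\big\{a(1+G)/2,\ (a-\rho(\cdot,A_\ell))_+\big\}.$$
This function is 1-Lipschitz, takes values in $[0,a]$, and equals $a(1+G)/2$ on $A_\ell$. It is supported in $\{\rho(\cdot,A_\ell)<a\}$, and these sets are disjoint for different $\ell$.

Observed samples in this set belong to $J$ and satisfy $H_\ell\ge r/4$, so there are at most $n_\ell$ of them. By (7), the pairwise KL divergences are at most $a^2n_\ell/2\le\frac12\log|\mathcal G_\ell|$ when $c'$ is small.

The testing bound gives a prior with $\nu$-weighted Bayes risk at least $(a\eta/4)^2\nu(A_\ell)/28$ on $A_\ell$. Gluing the strata gives total risk at least $c\delta^2s^2$. Multiply by $Q(A)$. ∎

### A.6 Proof of Theorem 1

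*Upper bound on $R$.* Jensen's inequality and the Lipschitz property give, for any plan,
$$\sum_xQ(x)\big(\hat\mu^t(x)-\mu^t(x)\big)^2\le2\sum_{x,j}\gamma_{xj}\rho_t(x,j)^2+2\sum_\alpha\lambda_\alpha\sum_j\bar p_{\alpha,j}\big(\hat f_\alpha(j)-\mu^t(j)\big)^2 .$$
The PEHE is at most twice the sum of the two arm errors. Taking infima gives $R\le4(M_0+M_1)$. The two approximation factors in the algorithm give $16(M_0+M_1)$.

*Lower bound on $R$.* Fix an arm and take $g$ from Lemma 1. For each integer $i$, set $s_i=2^i$ and $A^i=\{2s_i\le g<4s_i\}$. Keep one residue class of $i$ modulo 3 for which
$$\sum_is_i^2\,Q(A^i)\ge M/48 .$$
Within distance $s_i$ of $A^i$ we have $s_i\le g<5s_i$. So these neighborhoods are disjoint. By Lemma 1, every subset of $A^i$ satisfies the hypothesis of Lemma 4 with $s=s_i$.

It remains to bound $s^2|J|$ for nonempty $J$. Suppose $J$ splits into $K$ cells of diameter at most $s/2$. Estimating by cell means gives
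$$s^2\le e(\mathbf 1_J)\le K/|J|+s^2/4,$$
so $s^2|J|\le2K$. Singleton cells give $K\le n$. Lemma 4 and the gluing rule then yield Bayes risk at least $c\,4^{-\log^*n}M$.

For the bound in $d$, take a padded partition at scale $s=s_i$ whose padded points carry at least half of $Q(A^i)$. Apply Lemma 4 separately to the padded points of $A^i$ in each cluster. Their $s$-neighborhoods stay in their clusters, so they are disjoint. Each cluster splits into $K\le(Cd)^d$ cells of diameter at most $s/2$, and $\log^*(2K)\le\log^*d+O(1)$. Gluing yields Bayes risk at least $c\,4^{-\log^*d}M$.

Finally, put independent priors of this kind on the two arms. The posterior variance of $\tau(x)$ is the sum of those of $\mu^0(x)$ and $\mu^1(x)$. Hence $R\ge c\,4^{-\log^*\min(n,d)}(M_0+M_1)$. ∎

### A.7 Proof of Theorem 2

The metric below is a version of the interlacing distance of Kalton (2007). The random nested intervals follow the pattern of the lower bound of Bun et al. (2015).

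Let $\mathcal A(m,N)$ be the set of multisets of $m$ elements of $\{0,\dots,N\}$. Write $a(\ell)$ for the number of elements of $a$ that are at least $\ell$. Use the distance $\max_\ell|a(\ell)-a'(\ell)|$.

Call $\Phi:\mathcal A(m,N)\to\mathbb R^N$ *admissible* if it is 1-Lipschitz into the Euclidean norm and $\Phi_\ell(a)=0$ for $\ell>\max a$. Such a map vanishes at the all-zero multiset, so $\|\Phi(a)\|_2\le m$.

**Lemma 5.** *For each integer $D\ge0$ there are $N_D\ge2^D$, with $\log^*N_D\le D+O(1)$, and a law $\kappa_D$ on $\{a\in\mathcal A(2^D,N_D):\min a\ge1\}$, such that every admissible $\Phi$ satisfies*
$$\Big(\mathbb E_{\kappa_D}\sum_{\ell\ge\min a}\Phi_\ell(a)^2\Big)^{1/2}\le3-2^{1-D}.$$
*The law $\kappa_D$ is the image of the uniform law on a set of size $N_1\cdots N_D$.*

*Proof.* For $D=0$, take $N_0=1$ and the point mass at $\{1\}$.

Suppose the claim holds for $m=2^D$ and $N=N_D$. Set $B=4m^4N$ and $N_{D+1}=B^N$. Let $I_0=\{1,\dots,B^N\}$. For $k=1,\dots,N$, let $I_k$ be a uniformly chosen block among the $B$ consecutive equal blocks of $I_{k-1}$. Thus $I_N$ is a singleton $\{i_*\}$.

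For $b\in\mathcal A(m,N)$, let $b^\sharp\in\mathcal A(2m,N_{D+1})$ consist of both endpoints of $I_k$ for each element $k$ of $b$, with multiplicity. Define $\kappa_{D+1}$ as the law of $b^\sharp$, with $b\sim\kappa_D$ independent of the intervals.

For fixed intervals, $b\mapsto b^\sharp$ is 1-Lipschitz. Indeed, $b^\sharp(\ell)$ equals $m+b(k_\ell)$ when $\ell\le i_*$, and $m-b(k_\ell)$ when $\ell>i_*$, for an index $k_\ell$ that does not depend on $b$.

Let $\Phi$ be admissible on $\mathcal A(2m,N_{D+1})$. With $I_{N+1}=\emptyset$, define
$$\Psi_k(b)=\Big(\mathbb E\sum_{\ell\in I_k\setminus I_{k+1}}\Phi_\ell(b^\sharp)^2\Big)^{1/2},\qquad1\le k\le N,$$
where the expectation is over the intervals. By the reverse triangle inequality, $\Psi$ is 1-Lipschitz.

If $k>\max b$, then $b^\sharp$ is determined by $I_0,\dots,I_{k-1}$. Given these, each $\ell$ belongs to $I_k$ with probability at most $1/B$. So $\Psi_k(b)\le2m/\sqrt B$, and the coordinatewise map $(\Psi-2m/\sqrt B)_+$ is admissible.

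The extreme elements of $b^\sharp$ are the endpoints of $I_{\min b}$, and $\Phi(b^\sharp)$ vanishes beyond the right endpoint. The induction hypothesis gives
$$\Big(\mathbb E_{\kappa_{D+1}}\sum_{\ell\ge\min a}\Phi_\ell(a)^2\Big)^{1/2}=\Big(\mathbb E_{\kappa_D}\sum_{k\ge\min b}\Psi_k(b)^2\Big)^{1/2}\le3-2^{1-D}+\frac{2m\sqrt N}{\sqrt B}=3-2^{-D}.$$

Finally, $N_1=4$, and $N_{D+1}\le(4N_D^5)^{N_D}\le2^{N_D^3}$ for $D\ge1$. Hence $N_{D+1}^4\le2^{N_D^4}$, which gives the bound on $\log^*N_D$. ∎

*The dataset.* Fix $D$, and write $m=2^D$, $N=N_D$, $\kappa=\kappa_D$ and $\mathcal A=\mathcal A(m,N)$. Set
$$q=2Nm^2|\mathcal A|,\qquad\sigma^2=q^N .$$
Consider the $q$-ary tree of depth $N$, and write $|v|$ for the depth of a node $v$. A *site* is a pair $(a,\omega)$ with $a\in\mathcal A$ and $\omega$ a leaf. Embed the sites using one coordinate per non-root node,
$$\phi_v(a,\omega)=a(|v|)\,\mathbf 1\{\omega\text{ lies below }v\},$$
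and use the sup-norm distance. The diameter is at most $m$.

For each $a\in\operatorname{supp}\kappa$ and each leaf $\omega$, place $q^{\min a-1}$ controls at $(a,\omega)$. Let $n_0\ge\sigma^2$ be their total number. For each element of the uniform space in Lemma 5, with image $a$, and each leaf $\omega$, place $m^2n_0$ treated samples at $(a,\omega)$.

The treated samples then follow $\kappa\otimes\text{uniform}$, and the controls form at most a fraction $m^{-2}$ of the dataset. Since $|\mathcal A|\le(N+1)^m$, we have $\log^*n\le D+O(1)$.

*The minimax PEHE is bounded.* Extend $f=\mu^0$ to all sites, keeping it 1-Lipschitz. Let $\Phi_\ell(a)$ be the $L^2$ norm of the depth-$\ell$ martingale difference of $f(a,\cdot)$ under the uniform law on leaves.

The distance between $(a,\omega)$ and $(a',\omega)$ is the distance between $a$ and $a'$. By orthogonality, $\Phi$ is therefore 1-Lipschitz. Also, $f(a,\omega)$ depends only on the ancestor of $\omega$ at depth $\max a$. So $\Phi$ is admissible.

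Estimate $f(a,\omega)$ by averaging the controls that have the same $a$ and the same ancestor at depth $\min a-1$. There are $q^N$ of them, so the variance is 1. By Lemma 5, the mean squared bias over treated samples is at most 9. The bias at a control is at most $m$, so the controls add at most 1. The total risk for $\mu^0$ is at most 11.

Every occupied site holds at least $\sigma^2$ treated samples, so site means estimate $\mu^1$ with risk at most 1. Hence $R\le24$.

*Every control cohort is hard.* Fix a cohort $p$. Call $p(S)/\sigma^2$ the *information* of a set $S$ of controls, and let $P=|p|/\sigma^2$. A non-root node is *heavy* if the controls below it carry information above $m^{-2}$, and *light* otherwise. There are at most $Nm^2P$ heavy nodes.

Below a node of depth $\ell$, the controls with $\min a=\ell$ carry information at most
$$|\mathcal A|\,q^{N-\ell}q^{\ell-1}/q^N=|\mathcal A|/q .$$
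So the controls whose ancestor at depth $\min a$ is heavy carry at most $Nm^2P|\mathcal A|/q=P/2$.

Let $\mathcal V$ be the set of light nodes with no light proper ancestor. Their subtrees are disjoint. Each remaining control lies below some $v\in\mathcal V$ with $|v|\le\min a$, and there $\phi_v=m$.

Take the prior $f=\sum_{v\in\mathcal V}\epsilon_v\phi_v$, with independent fair bits $\epsilon_v\in\{0,1\}$. By the gluing rule, $f$ is 1-Lipschitz. Each bit has KL divergence at most $1/2$ in the cohort experiment, so its Bayes squared risk is at least $1/16$ by Pinsker's inequality. Since at least half of $\bar p$ sits where some such $\phi_v$ equals $m$, we obtain $e_0(p)\ge m^2/32$.

The coefficients $\lambda_\alpha$ of any plan sum to 1. Therefore
$$M_0\ge4^D/32\ge c\,4^{\log^*n}R .\qquad∎$$
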